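# Time, Memory and a Factor of Nine in Private Frequency Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound on the server's work in $\varepsilon$-locally differentially private (LDP) frequency estimation. Suppose that $n\ge k\ln k$ users apply the same private-coin randomizer to items from a large universe of size $k\ge e^{2\varepsilon}$. The server has read-only access to their reports, has $S\le ck$ bits of memory for a small constant $c$, and writes out an unbiased histogram in a fixed order. If its mean squared error is at most $1+\delta$ times the optimum, with $1+\delta$ bounded below $9$, then it makes
$$\Omega\!\left(\frac{k^2}{e^\varepsilon+S(1+\delta e^\varepsilon)}\right)$$
probes. This holds for every randomizer and for adaptive, nonlinear decoders. It extends to biased estimators when $k\ge e^{3\varepsilon}$ and $n$ is large.

The HybridProjectiveGeometryResponse mechanism (Feldman, Nelson, Nguyen and Talwar; 2022), with its recommended parameters, meets the bound up to the word size for every field size. So in this model its tradeoff between time and error cannot be improved.

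The constant $9$ is sharp. For every fixed $\varepsilon,\eta>0$ we construct an unbiased scheme with $\log_2k+O(1)$ bits of communication and $9+\eta$ times the optimal error, in which each estimate reads only $k/2^{\Omega(\sqrt{\log k})}$ counters.

## 1 Introduction

In federated analytics, devices randomize their own data and a server extracts statistics from the reports. Such a system is judged by its accuracy, its communication and the work it requires of the server. Tight lower bounds are known for the first two. This paper is about the third.

Each of $n$ users holds an item $v\in[k]$ and sends a report drawn from a distribution $W(\cdot\mid v)$. The randomizer $W$ is *$\varepsilon$-LDP* if
$$W(y\mid v)\le e^\varepsilon\,W(y\mid v')\qquad\text{for all }y,v,v'.$$
The server computes an estimate $\tilde x$ of the histogram $x\in\mathbb R^k$ of the items. Put
$$V=\frac{4e^\varepsilon}{(e^\varepsilon-1)^2}.$$
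We say that a scheme has *error ratio* $\rho$ if $\frac1k\mathbb E\|\tilde x-x\|_2^2\le\rho Vn$ on every dataset. As $k/e^\varepsilon\to\infty$, the best ratio for unbiased schemes tends to $1$ [YB17, PNL23, Pan26].

SubsetSelection [YB17] and PI-RAPPOR [FT21] attain this optimum but are slow to decode. HadamardResponse [ASZ19] and its recursive variant [CKÖ20] decode quickly and lose a constant factor in error. Feldman, Nelson, Nguyen and Talwar [FNNT22] narrowed the gap with ProjectiveGeometryResponse (PG). It has optimal error, sends $\lceil\log_2k\rceil$ bits, and is decoded from a table of message counts in time $O(ke^\varepsilon\log k)$. Their HybridProjectiveGeometryResponse (HPG) works over a smaller field $\mathbb F_q$, with error ratio about $1+1/(q-1)$ and decoding time $O(kq\log k)$.

In this family, halving the excess error roughly doubles the server's cost. Moreover, every member reads about $k/e^\varepsilon$ counters to estimate a single frequency. We ask whether these two features come from projective geometry or from privacy itself.

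| scheme name | error ratio | probes with memory $S$ |
|---|---|---|
| RandomizedResponse | $\approx k/(4e^\varepsilon)$ | $k$ |
| PG (Section 4) | $\approx1$ | $k^2/(e^\varepsilon+S)$ |
| HPG (Section 4) | $\approx1+\frac1{q-1}$ | $qk^2/(e^\varepsilon(q+S))$ |
| **lower bound** (Section 3) | $1+\delta\le9-\eta$ | $k^2/(e^\varepsilon+S(1+\delta e^\varepsilon))$ |
| **QuadricResponse** (Section 5) | $9+\eta$ | $k^2/(S\cdot2^{\Omega(\sqrt{\log k})})$ |

*Table 1: Asymptotic cost of writing out the histogram. Memory is measured in words for the upper bounds and in bits for the lower bound. The last row is for fixed $\varepsilon,\eta$ and $S\le\sqrt k$. Theorems 3.1, 4.1 and 5.3 give the exact ranges.*

**Our main contributions.** We prove the lower bound in Table 1 for every private-coin randomizer, with read-only reports and a fixed output order (Theorem 3.1). It assumes that $k\ge e^{2\varepsilon}$ is large, $n\ge k\ln k$ and $S\le ck$. It covers all unbiased estimators, and also biased ones if $k\ge e^{3\varepsilon}$ and $n\ge Ck^2V/\delta^3$.

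At $\delta=1/q\ge e^{-\varepsilon}$ and $S\ge q$, the bound says that time multiplied by memory is $\Omega(qk^2/e^\varepsilon)$. HPG matches this up to the word size (Theorem 4.1). The bound also shows that $\Omega(k/e^\varepsilon)$ counters are needed per frequency query, even if eight times the optimal error is acceptable (Corollary 3.7).

One might expect the same bound for every constant error ratio. This is false. For fixed $\varepsilon$, our scheme QuadricResponse has error ratio $9+\eta$ and saves a factor larger than any power of $\log k$ (Theorem 5.3). Thus $9$ is the exact threshold for estimating a frequency without bias from $o(k)$ counters. The scheme has large hidden constants and is not intended for deployment. We do not know whether some constant error ratio allows $k^{1-\Omega(1)}$ counters.

The lower bound has two parts. First, an estimator with error ratio below $9$ must correlate with fine details of the reports, which coarse counts do not reveal. Second, a server with little memory gets this correlation only by reading the relevant reports again for each run of outputs. It can read few reports only if the items of a run favor the same messages. But such overlap makes those items harder to tell apart, and this is what costs $\delta$.

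### 1.1 Related Work

Park, Nam and Lee [PNL23] placed PG in a larger family of block-design mechanisms, proved exact optimality for matching parameters, and gave efficient algorithms for further designs. Pan [Pan26] studied exact optimality for fixed datasets. Acharya and Sun [AS19] proved communication lower bounds for private-coin schemes. These works do not bound decoding time from below, and we know of no earlier time–memory lower bound that applies to all local randomizers.

The space lower bounds of [ELM26] concern centrally private streaming algorithms. Sketching protocols such as [BNST20] use hash functions shared by all users and are biased once those functions are fixed, so Theorem 3.1(a) does not apply to them.

Cutting a computation into segments is due to Borodin and Cook [BC82]. Abrahamson [Abr91] applied this method to exact matrix–vector products, and [CKL18] proves related tradeoffs for systematic data structures. In our problem the designer chooses the matrix, and the outputs may err by more than the statistical noise.

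We also use the Fisher-information approach to LDP [BCÖ20], the van Trees argument [GL95], paired samples as in [SZ20], and the method of mixtures as in [APS11]. QuadricResponse is built from the inner-product bent function [Rot76] and optimized unary encoding [WBLJ17]. Its decoder is a sparse part plus a low-rank correction, which recalls the non-rigidity of Hadamard matrices [AW17]. Here, however, the correction must be estimated from separate reports.

## 2 Preliminaries

All users apply the same randomizer $W$ independently. Its message set is finite and linearly ordered, and may have any size. Independent per-user public seeds, as in [FNNT22, Appendix B], can be treated as part of the reports.

**Definition 2.1.** A *probe* returns one of the following:

- the number of reports equal to a given message;
- the number of reports that are at most a given message;
- the $i$-th smallest report;
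- the report of user $i$.

A *$(T,S)$-server* starts from an $S$-bit state, which may be any function of the reports and of its coins. It outputs $\tilde x_1,\dots,\tilde x_k$ in this order and makes at most $T$ adaptive probes in total. After each output it retains only $S$ bits. Computation, a read-only random tape and the index of the next output are free.

The model covers a table of counts, its prefix sums, and a sorted or unsorted log. Any order fixed in advance is allowed, by renaming the items. An algorithm that overwrites the table is charged for it as memory.

**Normalization.** Let $\bar W(y)=\frac1k\sum_vW(y\mid v)$, and discard messages with $\bar W(y)=0$. Give the messages consecutive subintervals of $[0,1)$ of lengths $\bar W(y)$. For the analysis, replace report $i$ by a uniform point $M_i$ of its interval. Input $v$ then yields a density $w_v$ on $[0,1)$, and $\frac1k\sum_vw_v=1$. Define $\phi:[0,1)\to\mathbb R^k$ by $\phi_v=w_v-1$. Norms are Euclidean for vectors and operator norms for matrices.

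**Claim 2.2.** *At every point, $\|\phi\|^2\le k/V$ and $\phi_v^2\le4w_v/V$.*

*Proof.* The $k$ values $w_v$ have mean $1$ and lie in some interval $[a,e^\varepsilon a]$. Averaging $(w_v-a)(e^\varepsilon a-w_v)\ge0$ gives
$$\tfrac1k\textstyle\sum_vw_v^2\le(1+e^\varepsilon)a-e^\varepsilon a^2\le\frac{(1+e^\varepsilon)^2}{4e^\varepsilon}=1+\frac1V.$$
Also $w_v\in[e^{-\varepsilon},e^\varepsilon]$, so $\phi_v^2/w_v=w_v+1/w_v-2\le4/V$. ∎

**Fact 2.3** ([Tro15, Theorem 5.1.1]). *If $A_i$ are independent positive semidefinite $d\times d$ matrices with $\|A_i\|\le L$, then $\mathbb E\|\sum_iA_i\|\le2\|\sum_i\mathbb EA_i\|+L\ln d$.*

## 3 The lower bound and its analysis

**Theorem 3.1.** *For every $\eta\in(0,8)$ there are $c,C>0$ with the following property. Let*
$$\varepsilon>0,\qquad0<\delta\le8-\eta,\qquad k\ge\max\{C,e^{2\varepsilon}\},\qquad n\ge k\ln k,\qquad1\le S\le ck.$$
*Suppose that an $\varepsilon$-LDP randomizer and a $(T,S)$-server have error ratio $1+\delta$, and that either*

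*(a) $\mathbb E\tilde x=x$ on every dataset, or*

*(b) $k\ge e^{3\varepsilon}$ and $n\ge Ck^2V/\delta^3$.*

*Then*
$$T\ge\frac{c\,k^2}{e^\varepsilon+S(1+\delta e^\varepsilon)}.$$

Some condition like (a) or (b) is needed, since the all-zero estimate has error ratio $1$ whenever $n\le Vk$. The hypotheses of the theorem are in force throughout this section.

We draw the inputs i.i.d. from a possibly random distribution $p$. Given $p$, the points $M_i$ are i.i.d. with density $f=\sum_vp_vw_v$. Define the normalized estimate and the normalized score by
$$X=\frac{\tilde x-np}{\sqrt{nV}},\qquad Y=\sum_{i=1}^n\psi(M_i),\qquad\text{where }\psi=\sqrt{\frac Vn}\,\frac{\phi}{f}.$$
Given $p$, the summands of $Y$ are independent and have mean zero.

**Lemma 3.2.** *Fix $\gamma\in(0,1/4]$, and let $C$ be large enough in terms of $\gamma$. There are a number $\zeta\le\min\{\gamma,\ \delta+4e^{-\varepsilon}\}$ and a random $p$, with $\frac12\le f\le\frac32$ and $\mathbb Ef=1$ pointwise, such that*
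$$\mathbb E\|X\|^2\le(1+\delta+\zeta)k,\qquad\mathbb E\|Y\|^2\le(1+\zeta)k,\tag{1}$$
*and every fixed orthogonal projection $U$ satisfies*
$$\mathbb E\langle X,UY\rangle\ge\operatorname{rank}U-\zeta k.\tag{2}$$

*Proof.* We treat case (a) here and case (b) in Appendix A. Let $\Pi_0=I-\mathbf 1\mathbf 1^\top/k$, and write $p=\mathbf 1/k+\Pi_0\theta$. Then $f=1+\langle\theta,\phi\rangle$. The bias $B(\theta)=\mathbb E[\tilde x\mid\theta]-np$ is a polynomial in $\theta$. Differentiating the likelihood $\prod_if(M_i)$ gives
$$\mathbb E[XY^\top\mid\theta]=\tfrac1n\nabla_\theta\,\mathbb E[\tilde x\mid\theta]=\Pi_0+\tfrac1n\nabla B(\theta).\tag{3}$$

In case (a), $B\equiv0$. Take $\theta=0$ and $\zeta=e^\varepsilon/k\le\min\{e^{-\varepsilon},k^{-1/2}\}$. Then (2) follows from $\operatorname{tr}(U\Pi_0)\ge\operatorname{rank}U-1$. Claim 2.2 gives $\mathbb E\|Y\|^2\le k$. By unbiasedness,
$$\mathbb E\|\tilde x-np\|^2=\mathbb E\|\tilde x-x\|^2+\mathbb E\|x-np\|^2\le(1+\delta)nVk+n.$$
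Since $1/V\le e^\varepsilon/4$, this proves (1). ∎

We now fix integers $g,r\in[1,k]$ and a number $\Lambda\ge1$, to be chosen at the end.

*Cells.* Cut $[0,1)$ into $g$ equal cells, and call the cell containing $M_i$ its *label*. Given all the labels, any probe can be answered by inspecting the reports in at most two cells. Split the score into a coarse part and a fine part:
$$Y'=\mathbb E[Y\mid p,\text{labels}],\qquad Y''=Y-Y'.$$
The vector $Y'$ always lies in the span $\mathcal L$ of the $g$ vectors $\int_{\text{cell}}\phi$. This span does not depend on $p$.

*Runs.* Cut $[k]$ into $m=\lceil k/r\rceil\le2k/r$ runs $R$, each of at most $r$ consecutive items. A subscript $R$ restricts a vector to the coordinates in $R$. By Claim 2.2, the matrices $G_R=V\int\phi_R\phi_R^\top$ have total trace at most $k$. Let $P_R$ project onto the eigenvectors of $G_R$ with eigenvalue at most $\Lambda$, and let $P=\bigoplus_RP_R$. Then $\operatorname{rank}P\ge k-k/\Lambda$.

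The next lemma is the source of the constant $9$.

**Lemma 3.3.**
$$\mathbb E\langle X,PY''\rangle\ge\frac k2\Big(3-\sqrt{(1+\delta+\zeta)(1+\zeta)}-3\big(\zeta+\tfrac1\Lambda+\tfrac gk\big)\Big).$$

*Proof.* Let $U$ project onto $\operatorname{range}(P)\cap\mathcal L^\perp$. Then $\operatorname{rank}U\ge k-k/\Lambda-g$. Also $UY'=0$ and $(2U-P)^2=P$. Consider
$$Z=PY'+(2U-P)Y''=PY+2UY-2PY''.$$
Since $Y''$ has mean zero given $p$ and the labels, the first expression gives
$$\mathbb E\|Z\|^2=\mathbb E\|PY'\|^2+\mathbb E\|PY''\|^2\le\mathbb E\|Y\|^2.$$
The second expression and (2) give
$$\mathbb E\langle X,Z\rangle\ge3(\operatorname{rank}U-\zeta k)-2\,\mathbb E\langle X,PY''\rangle.$$
Bound the left side by Cauchy–Schwarz and (1). ∎

Next we show that accuracy limits the overlap among the items of a run. Put $F_R=\sum_{v\in R}w_v$ and $\Phi=\sum_R\int F_R^2$.

**Lemma 3.4.** $\Phi\le5k\big(e^\varepsilon+r(1+\delta e^\varepsilon)\big)$.

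*Proof.* Let $\Pi$ project onto the vectors that are constant on each run. By (2),
$$2(k-m-\zeta k)\le2\,\mathbb E\langle X,(I-\Pi)Y\rangle\le\mathbb E\|X\|^2+\mathbb E\|Y\|^2-\mathbb E\|\Pi Y\|^2.$$
So (1) gives $\mathbb E\|\Pi Y\|^2\le(\delta+4\zeta)k+2m$. On the other hand, $\mathbb E[1/f]\ge1$, so
$$\mathbb E\|\Pi Y\|^2\ge V\!\int\|\Pi\phi\|^2\ge\frac Vr\sum_R\int(F_R-|R|)^2\ge\frac Vr(\Phi-rk).$$
Combine the two bounds, using $1/V\le e^\varepsilon/4$, $m\le2k/r$ and $\delta+4\zeta\le5\delta+16e^{-\varepsilon}$. ∎

To analyze the server, we first consider an algorithm whose input is a string of random signs.

**Lemma 3.5.** *Let $\Delta$ be a real matrix with columns $\Delta_1,\dots,\Delta_n$, and let $\sigma\in\{\pm1\}^n$ be uniform. An algorithm receives $S\ge1$ bits of advice depending arbitrarily on $\sigma$. It adaptively reads the signs in a set $H$ and outputs a vector $u$ with $\|u\|\le1$. Then*
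$$\mathbb E\langle u,\Delta\sigma\rangle^2\le4\,\mathbb E\sum_{i\in H}\|\Delta_i\|^2+14S\|\Delta\|^2.$$

*Proof.* Let $\nu=\|\Delta\|^2$, which we may assume is positive. Write
$$A=\sum_{i\in H}\sigma_i\Delta_i,\qquad K=\sum_{i\in H}\Delta_i\Delta_i^\top\preceq\nu I,\qquad D=\Big\langle u,\sum_{i\notin H}\sigma_i\Delta_i\Big\rangle.$$
First run the algorithm with a fixed advice string, so that it is a decision tree on uniform signs.

Given the transcript, the unread signs are uniform. Hence $\mathbb Ee^{tD}\le e^{t^2\nu/2}$ for every $t$. Averaging over $t\sim N(0,1/(2\nu))$ gives $\mathbb E\exp(D^2/(4\nu))\le\sqrt2$.

For a fixed vector $\xi$, the quantity $\exp(\langle\xi,A\rangle-\xi^\top K\xi/2)$ is a supermartingale as the signs are read, so its mean is at most $1$. Its average over $\xi\sim N(0,I/\nu)$ is
$$\det(I+K/\nu)^{-1/2}\exp\!\big(\tfrac12A^\top(\nu I+K)^{-1}A\big)\ \ge\ \exp\!\Big(\frac{\|A\|^2}{4\nu}-\frac{\operatorname{tr}K}{2\nu}\Big).$$
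So the right side also has mean at most $1$.

Now restore the advice. If $2^S$ random variables $Z_s$ each satisfy $\mathbb Ee^{Z_s}\le a$, then $\mathbb E\max_sZ_s\le\ln(2^Sa)$. For the actual execution this gives
$$\mathbb ED^2\le6\nu S\ln2,\qquad\mathbb E\|A\|^2\le2\,\mathbb E\operatorname{tr}K+4\nu S\ln2.$$
Finally, $\langle u,\Delta\sigma\rangle^2\le2\|A\|^2+2D^2$ and $20\ln2<14$. ∎

**Lemma 3.6.**
$$\big(\mathbb E\langle X,PY''\rangle\big)^2\le\mathbb E\|X\|^2\cdot\Big(900\sqrt{T\Phi/g}+700\,\Lambda Sk/r\Big).$$

*Proof.* Generate the reports as follows. Draw $p$ and the labels. For each $i$, draw two independent points $M_i^+,M_i^-$ from $f$ conditioned on the $i$-th label. Then draw a uniform sign $\sigma_i$ and set $M_i=M_i^{\sigma_i}$. Let $\Delta^R$ be the matrix with columns
$$\Delta_i^R=P_R\big(\psi_R(M_i^+)-\psi_R(M_i^-)\big).$$
Given $p$, the actual reports and the server's coins, the mean of $\Delta^R\sigma$ is $P_RY_R''$. Let $u_R=X_R/\|X_R\|$, or $u_R=0$ if $X_R=0$. Then
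$$\big(\mathbb E\langle X,PY''\rangle\big)^2=\Big(\sum_R\mathbb E\langle X_R,\Delta^R\sigma\rangle\Big)^2\le\mathbb E\|X\|^2\sum_R\mathbb E\langle u_R,\Delta^R\sigma\rangle^2.$$

Condition on $p$, the pairs and the coins. The server's work on a run $R$ is then an algorithm as in Lemma 3.5. Its advice is the state at the start of the run, and each probe is simulated by reading the signs in at most two cells. Let $H_R$ be the set of signs read. The last sum is therefore at most
$$4\sum_R\mathbb E\sum_{i\in H_R}\|\Delta_i^R\|^2+14S\sum_R\mathbb E\|\Delta^R\|^2.\tag{4}$$

Consider the second term. Given $p$, the columns of $\Delta^R$ are i.i.d., and $\|\Delta_i^R\|^2\le16k/n$ by Claim 2.2. Each column is the difference of two conditionally independent copies of a random vector, so
$$\sum_i\mathbb E\big[\Delta_i^R(\Delta_i^R)^\top\mid p\big]\preceq2V\,P_R\Big(\int\frac{\phi_R\phi_R^\top}{f}\Big)P_R\preceq4\Lambda I.$$
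Fact 2.3 and $n\ge k\ln k$ give $\mathbb E\|\Delta^R\|^2\le8\Lambda+16\le24\Lambda$. Hence the second term of (4) is at most $672\,\Lambda Sk/r$.

For the first term, let $n_{\max}$ be the largest number of reports in a cell. Fact 2.3 for diagonal matrices gives $\mathbb En_{\max}\le3n/g+\ln g\le4n/g$. Thus
$$\mathbb E\sum_R|H_R|\le2T\,\mathbb En_{\max}\le8Tn/g.$$
By Claim 2.2, $\|\Delta_i^R\|^2\le\frac{32}n\big(F_R(M_i^+)+F_R(M_i^-)\big)$. Since $f\le\frac32$, it follows that
$$\sum_R\sum_i\mathbb E\|\Delta_i^R\|^4\le6144\,\Phi/n.$$
By Cauchy–Schwarz, the first term of (4) is at most $4\sqrt{8\cdot6144\,T\Phi/g}\le900\sqrt{T\Phi/g}$. ∎

*Proof of Theorem 3.1.* Choose
$$\gamma=\frac{3-\sqrt{9-\eta}}{20},\qquad\Lambda=\frac1\gamma,\qquad g=\lfloor\gamma k\rfloor,\qquad r=\Big\lceil\frac{1400\,S}{\gamma^3}\Big\rceil.$$
For suitable $c$ and $C$ we have $r\le k$ and $g\ge\gamma k/2$.

Since $\sqrt{(1+\delta+\zeta)(1+\zeta)}\le\sqrt{9-\eta}+3\gamma$, Lemma 3.3 gives $\mathbb E\langle X,PY''\rangle\ge4\gamma k$. Also $\mathbb E\|X\|^2\le10k$ and $700\,\Lambda Sk/r\le\gamma^2k/2$. Lemma 3.6 therefore forces $900\sqrt{T\Phi/g}\ge\gamma^2k$. By Lemma 3.4,
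$$T\ge\frac{\gamma^4k^2g}{900^2\,\Phi}\ge\frac{\gamma^5k^2}{10\cdot900^2\,\big(e^\varepsilon+r(1+\delta e^\varepsilon)\big)}.$$
As $r=O_\eta(S)$, the theorem follows. ∎

**Corollary 3.7.** *Consider a frequency oracle that stores the reports together with $S$ bits of arbitrary preprocessing. If its parameters and its answers satisfy the hypotheses of Theorem 3.1, then in the worst case a query makes at least $ck/(e^\varepsilon+S(1+\delta e^\varepsilon))$ probes. Without preprocessing, this is $\Omega_\eta(k/e^\varepsilon)$.*

*Proof.* Keep the preprocessing as the state, and query $1,\dots,k$ in turn. ∎

## 4 HybridProjectiveGeometryResponse: trading off memory and time

We recall HPG with the parameters recommended in [FNNT22]. Take a prime $q$ and integers $t\ge3$ and $h\ge1$, and suppose that
$$b=\frac{q^t-1}{q-1},\qquad k=hb,\qquad z=\frac{q^{t-1}-1}{q^{t-2}-1}\in[q,q+1],\qquad e^\varepsilon+1=hz.\tag{5}$$
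Inputs and messages are pairs consisting of a block $i\in[h]$ and a projective point of $\mathbb F_q^t$. The case $h=1$ is PG. Let $y_{i,u}$ be the number of reports equal to $(i,u)$. We use two results from [FNNT22, Sections 3 and 4].

- A fixed linear combination of $\sum_{u:\langle u,v\rangle=0}y_{i,u}$, $\sum_uy_{i,u}$ and $n$ is an unbiased estimate of $x_{i,v}$. The resulting mean squared error is at most $\frac nk+\frac z{z-1}Vn$.
- Given weights on the projective points of $\mathbb F_q^d$, a dynamic program computes all hyperplane sums in time $O(dq^d)$ with $O(q^{d-1})$ words.

A word has $O(\log(nk))$ bits. If $k\ge e^{2\varepsilon}$, the error ratio of HPG is at most $\frac z{z-1}+\frac14e^{-\varepsilon}\le1+\frac3q$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds. Assume (5), $k\ge\max\{C,e^{2\varepsilon}\}$ and $n\ge k\ln k$, and let $1\le s\le b$.*

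1. *HPG has a server with $O(s)$ words of memory and $O(kb/(q+s))$ probes.*
2. *If $s=q^a$ with $1\le a<t$, this server can be made to run in time $O((kb/s+kq)\log k)$.*
3. *If $s\le ck$, every unbiased $\varepsilon$-LDP scheme with error ratio $1+3/q$ and $s$ bits of memory needs $\Omega(kb/(q+s))$ probes.*

*Proof.* For part 1, compute each block total once, on entering the block. If $s\le q$, compute each hyperplane sum directly from its at most $b/q$ counters. If $s>q$, keep $s$ accumulators and scan the block once for every $s$ outputs.

For part 2, write vectors as $v=(v',v'')$ with $v''\in\mathbb F_q^a$. Fix a block and a representative $v'$ of a projective point of $\mathbb F_q^{t-a}$. Scan the block, and add $y_{i,u}$ to a bin indexed by the projective point of
$$\bar u=(\langle u',v'\rangle,u'')\in\mathbb F_q^{a+1},$$
using one extra bin for $\bar u=0$. We have $\langle u,(\lambda v',v'')\rangle=\langle\bar u,(\lambda,v'')\rangle$. So one run of the dynamic program in dimension $a+1$, plus the extra bin, gives the sums for all points $(v',v'')$ and $(0,v'')$. This costs $O(bt+qst)$ time. There are at most $b/s$ choices of $v'$ per block, and we output the points $(0,v'')$ with the first of them.

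For part 3, apply Theorem 3.1 with $\delta=3/q$. By (5), $e^\varepsilon=O(hq)$ and $1+\delta e^\varepsilon=O(h)$, while $k^2/h=kb$. ∎

## 5 QuadricResponse description and analysis

Each user draws a random hash function and reports a privatized hash of their item. There are three types of hash function. For two of the types, the server ignores almost all reports when it estimates a given item. The resulting bias has low rank, and the third type cancels it using a small table. Each type contributes $1$ to the square root of the error ratio.

**Algebra.** Let $q$ be a power of two and let $\mathbb F=\mathbb F_q$. The character $\chi(x)=(-1)^{\operatorname{Tr}x}$ satisfies $\chi(x^2)=\chi(x)$. With $d$ uniform in $\mathbb F\setminus\{0\}$, put
$$\kappa(x)=\frac{q\,\mathbf 1[x=0]-1}{q-1}=\mathbb E_d\,\chi(dx)=\mathbb E_d\,\chi(d^2x).$$
For $a=(a',a'')\in\mathbb F^{2j}$ let $Q(a)=\langle a',a''\rangle$. Averaging over $a'$ first shows that
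$$\chi(d^2Q(y))=q^j\,\mathbb E_a\big[\chi(Q(a))\,\chi(d\langle a,y\rangle)\big].\tag{6}$$

We need matrices whose rank detects the sign $\chi(Q(a))$. For $\mu\in\mathbb F$, the matrix
$$A_\mu(a)=\begin{pmatrix}I_j&a'\\ (a'')^\top&\mu\end{pmatrix}$$
has a one-dimensional kernel if $Q(a)=\mu$, and is invertible otherwise. Let $N^\pm(a)$ be block diagonal, with $j$ copies of $A_\mu(a)$ for each $\mu$ such that $\chi(\mu)=\mp1$, followed by an identity block of size $D_0\ge1$. Both matrices have size $D=\frac q2j(j+1)+D_0$.

For each $a$, exactly one of the two matrices is singular. Its kernel $K_a$ has dimension $j$, and
$$\chi(Q(a))\big(\mathbf 1[N^+(a)v=0]-\mathbf 1[N^-(a)v=0]\big)=\mathbf 1[v=0]-\mathbf 1[v\in K_a].\tag{7}$$
The entries are affine in $a$, so we can write $N^\pm(a)=N_0^\pm+\sum_{l=1}^{2j}a_lN_l^\pm$. Define $\beta^\pm(u,v)\in\mathbb F^{2j}$ by $\beta_l^\pm(u,v)=\langle u,N_l^\pm v\rangle$.

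**Inputs.** Let $k'=q^\ell$ be the least power of $q$ that is at least $k$. Take the largest $j$ with $\frac q2j(j+1)+2j\le\ell/2$, and choose $D_0$ so that $2j+D=\ell$. For fixed $q$ we have $j=\Theta(\sqrt{\log k})$, and $D_0\ge\ell/2$. Identify $[k]$ with the first $k$ pairs $\iota=(z,v)\in\mathbb F^{2j}\times\mathbb F^D$ in lexicographic order.

**Seeds.** A seed has type $+$, $-$ or $0$, each with probability $1/3$. It assigns to every input a hash $\mathsf h(\iota)\in\mathbb F$ and a real weight $\lambda(\iota)$.

- A seed of type $\pm$ is a uniform pair $(u,w)\in\mathbb F^D\times\mathbb F^{2j}$. It sets
$$\mathsf h(z,v)=Q\big(z+w+\beta^\pm(u,v)\big)+\langle u,N_0^\pm v\rangle^2,\qquad\lambda(z,v)=\pm3q^j\,\mathbf 1\big[z+w+\beta^\pm(u,v)=0\big].$$
- A seed of type $0$ is a uniform $a\in\mathbb F^{2j}$ together with a uniform $u\in K_a^\perp$. It sets
$$\mathsf h(z,v)=\langle a,z\rangle+\langle u,v\rangle,\qquad\lambda(z,v)=3.$$

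**Lemma 5.1.** *For all inputs $\iota$ and $\iota^*$,*
$$\mathbb E\big[\lambda(\iota)\,\kappa\big(\mathsf h(\iota)+\mathsf h(\iota^*)\big)\big]=\mathbf 1[\iota=\iota^*]\qquad\text{and}\qquad\mathbb E\,\lambda(\iota)^2=9.$$

*Proof.* A seed of type $\pm$ has $\lambda(\iota)\ne0$ with probability $q^{-2j}$, independently of $u$. So each of the three types contributes $3$ to $\mathbb E\lambda(\iota)^2$.

Write $\iota+\iota^*=(\bar z,\bar v)$. If a seed of type $\pm$ has $\lambda(\iota)\neq0$, then, since the characteristic is two,
$$\mathsf h(\iota)+\mathsf h(\iota^*)=Q\big(\bar z+\beta^\pm(u,\bar v)\big)+\langle u,N_0^\pm\bar v\rangle^2.$$
By (6) and $\chi(d^2x^2)=\chi(dx)$, this type contributes
$$\pm\,\mathbb E_{a,d,u}\big[\chi(Q(a))\,\chi(d\langle a,\bar z\rangle)\,\chi(d\langle u,N^\pm(a)\bar v\rangle)\big]=\pm\,\mathbb E_a\big[\chi(Q(a))\,\kappa(\langle a,\bar z\rangle)\,\mathbf 1[N^\pm(a)\bar v=0]\big]$$
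to the first expectation. Type $0$ contributes $\mathbb E_a\big[\kappa(\langle a,\bar z\rangle)\,\mathbf 1[\bar v\in K_a]\big]$. By (7), the three contributions sum to
$$\mathbf 1[\bar v=0]\ \mathbb E_a\,\kappa(\langle a,\bar z\rangle)=\mathbf 1[\bar v=0,\ \bar z=0].\qquad∎$$

**The mechanism.** A user with input $\iota^*$ draws a seed privately. The user sends it together with the optimized unary encoding [WBLJ17] of $\mathsf h(\iota^*)$. This encoding consists of independent bits $(b_\mu)_{\mu\in\mathbb F}$, where $b_\mu$ has mean $1/2$ if $\mu=\mathsf h(\iota^*)$ and mean $\pi_0=1/(e^\varepsilon+1)$ otherwise. The seed is independent of the input, and likelihood ratios of the bits are at most $(1-\pi_0)/\pi_0=e^\varepsilon$. So the mechanism is $\varepsilon$-LDP.

Put $\hat b_\mu=(b_\mu-\pi_0)/(\frac12-\pi_0)$. Given the seed, $\hat b_\mu$ has mean $1$ and variance $V+1$ if $\mu=\mathsf h(\iota^*)$. Otherwise it has mean $0$ and variance $V$. The server's estimate is
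$$\tilde x_\iota=\sum_{\text{reports}}\lambda(\iota)\,\frac{q\,\hat b_{\mathsf h(\iota)}-1}{q-1}.$$
Given its seed, each summand has mean $\lambda(\iota)\kappa(\mathsf h(\iota)+\mathsf h(\iota^*))$. Hence $\tilde x$ is unbiased by Lemma 5.1.

**Lemma 5.2.** *On every dataset,*
$$\tfrac1k\,\mathbb E\|\tilde x-x\|^2\le9n\Big(\frac q{q-1}\Big)^2\Big(1+\frac qk\Big)\Big(V+\frac5q\Big).$$

*Proof.* By independence it suffices to bound the second moments for one user. Given the seed, that user's contribution to $\tilde x_\iota$ has second moment at most
$$\lambda(\iota)^2\Big(\frac q{q-1}\Big)^2\big(V+q^{-2}+2\cdot\mathbf 1[\mathsf h(\iota)=\mathsf h(\iota^*)]\big).$$
Consider a line of $q$ inputs that differ only in the last coordinate of $v$. That coordinate belongs to the identity block, so the $q$ inputs have a common weight.

The last coordinate $u_D$ of $u$ is uniform and independent of this weight. For type $0$, this is because all vectors in $K_a$ vanish on the identity block. If $u_D\ne0$, the $q$ hashes are distinct. So, given the weight, the expected number of them that equal $\mathsf h(\iota^*)$ is at most $2$.

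The line therefore contributes at most $9(\frac q{q-1})^2(qV+5)$. The universe is covered by $\lceil k/q\rceil$ lines. ∎

**Theorem 5.3.** *For all $\varepsilon,\eta>0$ there is $c>0$ such that the following holds for all large $k$ and all $n$. With a suitable $q$, QuadricResponse is $\varepsilon$-LDP and unbiased, has error ratio $9+\eta$, and sends $\log_2k+O_{\varepsilon,\eta}(1)$ bits. Each estimate is a fixed linear combination of at most $k\,2^{-c\sqrt{\log k}}$ message counts. For every $1\le s\le\sqrt k$, the scheme has a server with $O(s)$ words of memory and at most $k^2\,2^{-c\sqrt{\log k}}/s$ probes.*

*Proof.* Choose $q=q(\varepsilon,\eta)$ so that Lemma 5.2 gives error ratio $9+\eta$ for large $k$. There are $k'$ seeds of each type $\pm$ and $k'q^{-j}$ seeds of type $0$. So there are at most $3\cdot2^qk'=O(k)$ messages.

For a given input, only $k'q^{-2j}$ seeds of each type $\pm$ have nonzero weight. Its estimate therefore uses at most $3\cdot2^qk'q^{-j}=k\,2^{-\Omega(\sqrt{\log k})}$ counts.

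The weights do not depend on the last $D_0$ coordinates of $v$. So the outputs fall into groups of $q^{D_0}\ge\sqrt k$ consecutive items, the last group possibly shorter, and each group uses one set of counts. With $s$ accumulators, $O(k/s)$ scans of such sets suffice. Constant factors are absorbed by decreasing $c$. ∎

The server that computes each estimate separately retains nothing between outputs and makes $o(k^2)$ probes. So the conclusions of Theorem 3.1 and Corollary 3.7 fail at every error ratio above $9$.

## A Biased estimators

We prove Lemma 3.2 in case (b), following the van Trees argument [GL95]. Let $\tau=\gamma\delta/16\le\gamma/2$ and $a=\sqrt\tau/(4k)$. Draw the coordinates of $\theta$ independently with density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$. Put
$$\zeta=\tau+4\sqrt{e^\varepsilon/k}.$$
Since $k\ge e^{3\varepsilon}$, we have $\sqrt{e^\varepsilon/k}\le\min\{e^{-\varepsilon},k^{-1/3}\}$. So $\zeta$ satisfies the required bound when $C$ is large.

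Every coordinate of $p$ satisfies $|kp_v-1|\le\sqrt\tau/2$. Hence $|f-1|\le\sqrt\tau/2\le\frac12$, and $\mathbb Ef=1$. The identity $1/f=2-f+(1-f)^2/f$ gives $\mathbb E[1/f]\le1+\tau$. Thus
$$\mathbb E\|Y\|^2=V\int\|\phi\|^2\,\mathbb E[1/f]\le(1+\tau)k.$$
By Minkowski's inequality,
$$\mathbb E\|X\|^2\le\big(\sqrt{(1+\delta)k}+\sqrt{1/V}\big)^2\le\big(1+\delta+4\sqrt{e^\varepsilon/k}\big)k.$$
This proves (1).

Let $s(\theta)$ be the gradient of the logarithm of the prior density. Then $\mathbb E\|s\|^2=k\pi^2/a^2$. The prior vanishes on the boundary of its support, so integration by parts gives $\mathbb E\operatorname{tr}(U\nabla B)=-\mathbb E\langle UB,s\rangle$. By Jensen's inequality, $\|B(\theta)\|^2\le9nVk$. Therefore
$$\frac1n\big|\mathbb E\operatorname{tr}(U\nabla B)\big|\le12\pi k^2\sqrt{\frac V{n\tau}}\le\tau k$$
whenever $n\ge144\pi^2k^2V/\tau^3$. This holds in case (b) for large $C$. Since $\zeta k\ge\tau k+1$, equation (3) now gives (2). ∎
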